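# The exact growth threshold for the extremum principle in second-order integral control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control of multiple Fredholm and Volterra integral equations in $d$ independent variables, with unconstrained controls in $L^p$. The cost integrands are nonnegative and have growth at most $q$ in the control, the single-integral one has growth at least $p$, and the kernels have growth $r<p$. The same upper bounds are imposed on two derivatives in the state, and on Hölder norms in the independent variables (of order $\alpha\le2$ for the cost and $\alpha/2$ for the kernels). If

$$\frac qp\le\min\Big\{3-\frac{2r}{p},\ \ 1+\frac{\alpha}{2d}+\sqrt{1+\frac{\alpha^2}{4d^2}}\Big\},$$

then every optimal control at which the linearized state equation is invertible is bounded and satisfies a pointwise extremum principle. For every larger $q$, we construct a problem with $C^\infty$ data and a Lavrentiev gap, whose optimal controls exist and do not even make the Hamiltonian stationary. The second bound is absent for first-order problems, is the same for all multiplicities from two on, and is not improved by smoothness beyond $\alpha=2$.

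## 1. Double integral equations with unbounded controls.

In this paper we determine how far the necessary conditions for second-order integral control problems can be extended. These problems were introduced by Belbas [B]. In the Fredholm case, the state equation and the cost are

$$\varphi(x)=\varphi_0(x)+\int_G f_1(x,y,\varphi(y),u(y))\,dy+\tfrac12\int_G\int_G f_2(x,y,z,\varphi(y),\varphi(z),u(y),u(z))\,dy\,dz,$$

$$J=\int_G F_1(x,\varphi(x),u(x))\,dx+\tfrac12\int_G\int_G F_2(x,z,\varphi(x),\varphi(z),u(x),u(z))\,dx\,dz .$$

Belbas constructs a Hamiltonian $H$, recalled in (2.3) below. For unconstrained controls, his first-order conditions are

$$\psi(x)=\nabla_\varphi H(x,\varphi(x),u(x)),\tag{1.1}$$

$$\nabla_uH(x,\varphi(x),u(x))=0 .\tag{1.2}$$

Here $H$ also depends on the whole functions $\varphi(\cdot),u(\cdot),\psi(\cdot)$. Because of the dependence on $\varphi(\cdot)$ and $u(\cdot)$, the problems are called non-Pontryaginian in [B], although no counterexample is given. By the *extremum principle* we mean (1.1) together with

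$$H(x,\varphi(x),u(x))\le H(x,\varphi(x),w)\quad\text{for all } w,\text{ for a.e. }x,\tag{1.3}$$

the function arguments being held fixed.

For a bounded optimal control with invertible linearized state equation, (1.3) follows from ordinary needle variations. A coercive cost, however, only places the control in $L^p$. The question is therefore which growth of the data forces optimal controls to be bounded, and what happens beyond it.

The answer is as follows; the exact hypotheses are in Section 2. Put $a=\alpha/d$, and let

$$Q_*=Q_*(a):=1+\frac a2+\sqrt{1+\frac{a^2}4}$$

be the larger root of $(Q-2)(Q-a)=a$. For problems with at most $K$-fold integrals, set

$$q_1:=3p-2r,\qquad q_K:=\min\{3p-2r,\ pQ_*\}\quad(K\ge2).\tag{1.4}$$

For $q\le q_K$, optimal controls with invertible linearization are bounded, and (1.2) can be strengthened to (1.3) (Section 3). For every $q>q_K$, both (1.2) and (1.3) can fail at almost every point (Sections 4–6). The threshold is the same for Volterra equations (Section 7).

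For instance, take $r=0$. The largest permissible ratio $q/p$ is $3$ for first-order problems, in every dimension. For second-order problems it is $2$ if the data are merely continuous in the independent variables. For $\alpha=2$ it is $(3+\sqrt5)/2$ in the plane and $(4+\sqrt{10})/3$ in three dimensions. Further integrations change nothing. This gives a quantitative form to the view, expressed in [B], that the essential step is from the first order to the second.

Extremum principles for first-order integral equations can be found in [R, LY]. For double-integral functionals, the closest result we know is that of Foss, Radu and Wright [FRW, Theorem 3.1]. They obtain the Euler–Lagrange equation assuming either that the minimizer is bounded, or that the derivatives of the integrand have the natural growth $p-1$. For ordinary differential equations, boundedness of optimal controls is studied in [CV, BeM].

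Gaps caused by a large weight that vanishes along a singular function go back to Manià [M], and our examples use this idea. Ball and Mizel [BM] showed that singular minimizers can violate the Euler–Lagrange equation. For functionals of a gradient with $(p,q)$-growth, the familiar borderline is $q/p=1+\alpha/d$ [ELM]. Nonlocal double phase energies are treated in [Ba, N]. The functionals in our examples contain neither derivatives nor singular kernels, and the exponent $Q_*$ appears to be new. Our examples are not convex in the control, and we do not determine the threshold under convexity.

**Example 1.1.** Write $\langle u\rangle=(1+|u|^2)^{1/2}$. Let $G$ be the unit disc, let $u$ take values in $\mathbb R^2$, and put $g(u)=\langle u_1\rangle^{-s/2}(\cos u_2,\sin u_2)$, where $s=2q/(3+\sqrt5)$. Consider

$$J(u)=\int_G\langle u(x)\rangle^p dx+A\int_G\int_G|x-g(u(x))|^2\big(\langle u(x)\rangle^q+\langle u(z)\rangle^q\big)\,dx\,dz .$$

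The integrands are real analytic, and there is no state at all. If $q/p>(3+\sqrt5)/2$ and $A$ is large, the minimum of $J$ is attained and is strictly smaller than its infimum over bounded controls (Theorem 4.2). This cannot happen for a single integral $\int_G F(x,u(x))\,dx$ with $F\ge0$ continuous on $\overline G\times\mathbb R^2$, since there one can replace the large values of $u$ by zero. ///

## 2. Growth conditions and notation.

Throughout, $G\subset\mathbb R^d$ is a bounded Lipschitz domain, so that

$$|G\cap B(x,\rho)|\ge c_G\rho^d\qquad(x\in G,\ 0<\rho\le1).$$

We write $\omega=(x,\varphi,u)\in\mathbb R^d\times\mathbb R^n\times\mathbb R^m$. For a pair of functions we write $\omega(x)=(x,\varphi(x),u(x))$. A *problem of order $K$* is

$$\varphi(x)=N(\varphi,u)(x):=\varphi_0(x)+\sum_{k=1}^K\frac1{k!}\int_{G^k}f_k(x,\omega(y_1),\dots,\omega(y_k))\,dy,\tag{2.1}$$

$$J(\varphi,u):=\sum_{k=1}^K\frac1{k!}\int_{G^k}F_k(\omega(x_1),\dots,\omega(x_k))\,dx\ \to\ \min .\tag{2.2}$$

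Some of the terms may vanish. The data are defined and continuous for all values of their arguments, symmetric in $\omega_1,\dots,\omega_k$, and twice continuously differentiable in the states.

Fix $1\le p\le q$, $0\le r<p$ and $0\le\alpha\le2$. Put

$$\Pi=\prod_{i=1}^k\langle u_i\rangle^r,\qquad W=\sum_{i=1}^k\langle u_i\rangle^q .$$

The symbol $C^\beta$ means $C^{0,\beta}$ for $0<\beta\le1$, and $C^{1,\beta-1}$ for $1<\beta\le2$. In the following hypotheses the constants are independent of the controls, and uniform when the other variables range over bounded sets.

**(A1)** All $F_k$ are nonnegative, and $F_1\ge c\langle u\rangle^p$ with $c>0$.

**(A2)** The function $f_k$ and its first two derivatives in the states are bounded by $C\Pi$. The function $F_k$ and its first two derivatives in the states are bounded by $CW$.

**(A3)** If $K\ge2$ and $\alpha>0$, then $\varphi_0$ is locally $C^{\alpha/2}$, the $C^{\alpha/2}$ norm of $f_k$ in its first argument is at most $C\Pi$, and the $C^\alpha$ norm of $F_k$ in $(x_1,\dots,x_k)$ is at most $CW$.

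We call the data *uniformly smooth* if they are $C^\infty$ and each derivative of $f_k$ and $F_k$, of any order and in any variables, satisfies the bound $C\Pi$ or $CW$ respectively. Such data satisfy (A2) and (A3) for every $\alpha$.

Let $X$ be the space of bounded Borel functions $G\to\mathbb R^n$, with the supremum norm. A pair $(\varphi,u)\in X\times L^p$ is *admissible* if it satisfies (2.1) and has finite cost. The derivative $L=D_\varphi N(\varphi,u)$ is an integral operator whose kernel satisfies $|L(x,y)|\le C\langle u(y)\rangle^r$.

The pair is *regular* if $I-L$ is invertible on $X$. This corresponds to the unique solvability assumed in [B, Section 5]. It is automatic for kernels independent of the state, and for Volterra equations. Local minimality is understood in $X\times L^p$.

Given an admissible pair, define

$$\hat F(\omega)=\sum_{k=1}^K\frac1{(k-1)!}\int_{G^{k-1}}F_k(\omega,\omega(z_2),\dots,\omega(z_k))\,dz ,$$

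and define $\hat f(y,\omega)$ from the $f_k(y,\cdot)$ in the same way. The Hamiltonian is

$$H(\omega)=\hat F(\omega)+\int_G\psi(y)\hat f(y,\omega)\,dy .\tag{2.3}$$

For $K=2$, this is formula (3.8) of [B].

With $\tau:=1/(Q_*-a)$, the definition of $Q_*$ gives

$$0<\tau<1,\qquad \frac1\tau+a=2+\tau a=Q_*,\qquad (Q_*-1)(Q_*-a)=Q_* .\tag{2.4}$$

We need two standard facts. The first is a form of Glaeser's inequality [G]; compare its use for double phase weights in [BCDM, Proposition 1.3].

**Lemma 2.1.** *Let $0<\beta\le2$, and let $g\ge0$ have $C^\beta$ norm at most $W$ on a ball of radius $R+1$. For $z,z'$ in the concentric ball of radius $R$, and $0<\varepsilon\le1$,*

$$g(z')\le(1+\varepsilon)g(z)+2\varepsilon^{-1}W|z'-z|^\beta .$$

*Proof.* Put $h=z'-z$. The claim is immediate if $\beta\le1$. If $\beta>1$ and $|h|\ge\varepsilon$, use $W|h|\le\varepsilon^{-1}W|h|^\beta$. In the remaining case,

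$$0\le g(z-h/\varepsilon)\le g(z)-\varepsilon^{-1}\nabla g(z)h+W\varepsilon^{-\beta}|h|^\beta .$$

Hence $\nabla g(z)h\le\varepsilon g(z)+\varepsilon^{-1}W|h|^\beta$, and Taylor's formula for $g(z+h)$ gives the claim. ///

**Lemma 2.2.** *Let $(\varphi,u)$ be a regular admissible pair. Let $v$ be a control for which*

$$\Delta:=\int_{\{v\ne u\}}\big(\langle u\rangle^r+\langle v\rangle^r\big)dx$$

*is sufficiently small. Then (2.1), with control $v$, has a solution $\varphi+\eta$ such that*

$$\|\eta\|\le C\Delta,\qquad (I-L)\eta=N(\varphi,v)-N(\varphi,u)+O(\Delta^2).$$

*Proof.* The integrands for $u$ and $v$ differ only where some $y_i$ lies in $\{v\neq u\}$. By (A2),

$$\|N(\varphi,v)-N(\varphi,u)\|+\|D_\varphi N(\varphi,v)-L\|\le C\Delta .$$

Also, $D_\varphi N(\cdot,v)$ is Lipschitz near $\varphi$, uniformly for $\Delta\le1$. The equation for $\eta$ is

$$(I-L)\eta=N(\varphi,v)-N(\varphi,u)+\big[N(\varphi+\eta,v)-N(\varphi,v)-L\eta\big].$$

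The bracket vanishes at $\eta=0$, and has Lipschitz constant $O(\Delta)$ on a ball of radius $C'\Delta$. For a suitable fixed $C'$, the contraction principle applies on that ball. ///

## 3. Controlled multiple Fredholm equations: boundedness and the extremum principle.

We shall remove the control from the set where its contribution to the cost is largest, and put something else there. A small replacement may interact expensively with the large values that remain. A large replacement, copied from a nearby point, is sensitive to the change of position. The best choice is an intermediate level, and balancing the two errors produces $Q_*$.

**Theorem 3.1.** *Assume (A1)–(A3) and $q\le q_K$. Let $(\varphi,u)$ be a regular admissible pair, with $u$ not essentially bounded. Then every neighborhood of $(\varphi,u)$ in $X\times L^p$ contains an admissible pair with bounded control and strictly smaller cost.*

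*Proof.* Increasing $q$ preserves the hypotheses, so we take $q=q_K$. Then $Q:=q/p>1$. Let $h(x)=\hat F(\omega(x))$. We have

$$h\ge c\langle u\rangle^p,\qquad \int_Gh\le KJ(\varphi,u)<\infty .$$

For large $\lambda$, put

$$E=\{h>\lambda\},\qquad e=\int_Eh .$$

Then $0<\lambda|E|\le e$, and $e\to0$. All limits below are taken as $\lambda\to\infty$.

*Step 1: estimates valid for any replacement.* Our control $v$ will equal $u$ outside $E$, and will satisfy $\langle v\rangle^p\le C\lambda$ everywhere. For such controls, $\|v-u\|_p^p\le Ce$, and

$$S:=\int_G\langle v\rangle^q=o(\lambda^{Q-1}).\tag{3.1}$$

Indeed, $\lambda^{1-Q}S=\int_G(\langle v\rangle^p/\lambda)^{Q-1}\langle v\rangle^p$. The integral over $G\setminus E$ tends to zero by dominated convergence, and the integral over $E$ is at most $Ce$.

For the moment we keep the old state, and write $\tilde\omega(x)=(x,\varphi(x),v(x))$. The integrands in (2.2) change only where at least one variable is in $E$. This region contains $E\times G^{k-1}$, and is covered by $k$ permuted copies of that set. By symmetry and nonnegativity,

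$$J(\varphi,v)\le J(\varphi,u)-\frac eK+Y,\qquad Y:=\sum_{k=1}^K\int_{E\times G^{k-1}}F_k(\tilde\omega(x_1),\dots,\tilde\omega(x_k))\,dx .\tag{3.2}$$

*Step 2: a replacement with $Y=o(e)$.* If $K=1$, take $v=0$ on $E$; then $Y\le C|E|=o(e)$. If $K\ge2$ and $\alpha=0$, make the same choice. In that case $Q\le2$, and (3.1) gives $Y\le C|E|(1+S)=o(e)$.

Now let $K\ge2$ and $\alpha>0$. Put

$$Z=\{h>\lambda^\tau\}\supset E,\qquad \rho^d=3|Z|/c_G .$$

Since $h$ is integrable, $|Z|=o(\lambda^{-\tau})$. Thus

$$\rho^\alpha=o(\lambda^{-\tau a}).\tag{3.3}$$

Partition $E$ into finitely many nonempty Borel sets $E_i$ of diameter at most $\rho$, and pick $z_i\in E_i$. Each set $(G\cap B(z_i,\rho))\setminus Z$ has measure at least $2|E|$. We can therefore choose, one after another, pairwise disjoint Borel sets

$$E_i'\subset(G\cap B(z_i,\rho))\setminus Z,\qquad |E_i'|=|E_i| .$$

Borel sets of equal finite Lebesgue measure are isomorphic as measure spaces, up to null sets. Let $x\mapsto x'$ be such an isomorphism $E_i\to E_i'$ on each $E_i$, and the identity outside $E$. Then $|x'-x|\le2\rho$, and the image of Lebesgue measure on $G$ is at most twice Lebesgue measure.

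Define $v(x)=u(x')$, with $v=0$ on the exceptional null set. On $E$ we have $\langle v\rangle^p\le C\lambda^\tau$.

By (A3) and (2.1), $\varphi$ is $C^{\alpha/2}$, so $|\varphi(x)-\varphi(x')|^2\le C\rho^\alpha$. Apply Lemma 2.1 with $\varepsilon=1$, first in the states with $\beta=2$, and then in the independent variables with $\beta=\alpha$. This gives

$$F_k(\tilde\omega(x_1),\dots,\tilde\omega(x_k))\le4F_k(\omega(x_1'),\dots,\omega(x_k'))+C\rho^\alpha\sum_{i=1}^k\langle v(x_i)\rangle^q .$$

We integrate over $E\times G^{k-1}$. The first term contributes at most $C\int_{\bigcup E_i'}h\le C\lambda^\tau|E|$. By (3.1) and (3.3),

$$Y\le C|E|\big[\lambda^\tau+\rho^\alpha(\lambda^{\tau Q}+S)\big]=|E|\big[O(\lambda^\tau)+o(\lambda^{\tau(Q-a)})+o(\lambda^{Q-1-\tau a})\big].$$

Since $Q\le Q_*$, (2.4) shows that the last two exponents are at most $1$. Also $\tau<1$. Hence $Y=o(\lambda|E|)=o(e)$.

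*Step 3: correction of the state.* On $E$, both $\langle u\rangle^p$ and $\langle v\rangle^p$ are at most $Ch$. Hence

$$\Delta\le C\int_Eh^{r/p}\le C\lambda^{r/p-1}e .$$

Let $\varphi+\eta$ be the state given by Lemma 2.2. Since $Q\le3-2r/p$,

$$\|\eta\|^2S=e^2\,o(\lambda^{Q-3+2r/p})=o(e^2).$$

Lemma 2.1, applied in the states, gives

$$J(\varphi+\eta,v)\le(1+\varepsilon)J(\varphi,v)+C\varepsilon^{-1}\|\eta\|^2S .$$

Choose $\varepsilon=\|\eta\|\sqrt S+e^2=o(e)$. Together with (3.2) and Step 2, this yields

$$J(\varphi+\eta,v)\le J(\varphi,u)-\frac eK+o(e)<J(\varphi,u)$$

for large $\lambda$. ///

The rest is the classical needle argument.

**Theorem 3.2.** *Assume (A1)–(A3) and $q\le q_K$. Let $(\varphi,u)$ be a regular local minimizer. Then $u$ is essentially bounded, (1.1) has a unique solution $\psi\in L^\infty$, and (1.3) holds.*

*Proof.* Boundedness follows from Theorem 3.1. Consequently, the functions

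$$L(x,y)=\nabla_\varphi\hat f(x,\omega(y)),\qquad \ell(y):=\nabla_\varphi\hat F(\omega(y))$$

are bounded. The operator $L$ is compact on $L^2$ and maps $L^2$ into $X$. By regularity, $I-L$ is injective on $L^2$. The Fredholm alternative gives a unique $L^2$ solution of

$$\psi(y)=\ell(y)+\int_G\psi(x)L(x,y)\,dx ,$$

which is (1.1). This solution is bounded, and $\int\ell\eta=\int\psi\,(I-L)\eta$ for $\eta\in X$.

Fix $w\in\mathbb R^m$. Let $v=w$ on a set $E$ of small measure, and $v=u$ elsewhere. Lemma 2.2 gives a state $\varphi+\eta$ with $\|\eta\|=O(|E|)$. The regions where two or more integration variables lie in $E$ have measure $O(|E|^2)$. Therefore

$$(I-L)\eta(x)=\int_E\big[\hat f(x,y,\varphi(y),w)-\hat f(x,\omega(y))\big]dy+O(|E|^2),$$

$$J(\varphi+\eta,v)-J(\varphi,u)=\int_G\ell\eta+\int_E\big[\hat F(y,\varphi(y),w)-\hat F(\omega(y))\big]dy+O(|E|^2).$$

Combining these with local minimality, we find

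$$0\le\int_E\big[H(y,\varphi(y),w)-H(\omega(y))\big]dy+O(|E|^2).$$

Since $E$ is an arbitrary set of small measure, the integrand is nonnegative almost everywhere. We obtain (1.3) by using a countable dense set of values $w$ and the continuity of $H$ in $w$. ///

**Remark 3.1.** If the data are also continuously differentiable in the controls, (1.2) follows. If every admissible pair is regular, Theorem 3.1 shows that the infimum of $J$ over bounded controls equals its infimum over $L^p$, whether or not it is attained.

## 4. A gap produced by the double integral.

Let $B\subset G$ be a ball, and let $p<s\le q$. We say that a problem *has an $s$-gap on $B$* if its kernels are independent of the state, its minimum is attained, and

$$J(u)\ge\min J+1\qquad\text{whenever } u|_B\in L^s(B).\tag{4.1}$$

Here we write $J(u)$, since the control determines the state. The examples of this section have no state.

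Fix a smooth even function $\chi:\mathbb R\to[0,1]$, nondecreasing in $|t|$, equal to $0$ for $|t|\le\frac12$ and to $1$ for $|t|\ge1$. Put $\chi_0\equiv1$, and $\chi_j(u)=\chi(2^{-j}u)$ for $j\ge1$. Then $\chi_j\ge\chi_{j+1}$, and $2^j\le2\langle u\rangle$ on the support of $\chi_j$. For every $\kappa>0$,

$$c\langle u\rangle^\kappa\le\sum_{j\ge0}2^{j\kappa}\chi_j(u)\le C\langle u\rangle^\kappa .\tag{4.2}$$

In the first construction, the presence of control values of size $2^{j-1}$ forces the presence of values of size $2^j$.

**Theorem 4.1.** *Let $q>pQ_*(\alpha/d)$ and $s=q/Q_*$, and let $B\subset G$ be a ball with center $x_0$. There is a second-order problem with scalar control and $C^\infty$ data satisfying (A1)–(A3), which has an $s$-gap on $B$. For every optimal control, the Hamiltonian is finite and $C^\infty$ for $x\ne x_0$.*

*Proof.* Let $B_j$ be $B$ contracted about $x_0$ by the factor $2^{-js/d}$. Take a smooth $b_0$ with values in $[0,1]$, compactly supported in $B_0$ and equal to $1$ on $B_1$. Let $b_j$ be its rescaling to $B_j$. Then

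$$b_{j+1}\le b_j,\qquad m_j:=\int b_j=m_02^{-js},\qquad\|b_j\|_{C^\alpha}\le C2^{jsa}.$$

For $\alpha=0$, the norm is the supremum norm. For $j\ge1$ put $i(j)=\lceil\tau j\rceil\le j$, and

$$P_j(x,u)=b_{i(j)}(x)\big(1-\chi_{i(j)}(u)\big),\qquad \tilde P_j(x,u)=\sum_{l=i(j)}^{j-1}b_{l+1}(x)\big(\chi_l(u)-\chi_{l+1}(u)\big).$$

Both functions are nonnegative. By telescoping and the monotonicity of the $b_j$,

$$P_j+\tilde P_j\ge b_j(1-\chi_j).\tag{4.3}$$

Let $\Gamma=\sum_{j\ge1}2^{jp}m_j$, which is finite because $s>p$, and let $A=\Gamma+1$. Define

$$U(x,u)=1+\sum_{j\ge1}2^{jp}\big[b_j(x)\chi_j(u)+(1-b_j(x))\chi_{j+1}(u)\big],$$

$$F_1=U+A\sum_{j\ge1}\frac{\tilde P_j}{m_j},\qquad F_2(x,z,u,v)=A\sum_{j\ge1}\frac{P_j(x,u)\chi_{j-1}(v)+P_j(z,v)\chi_{j-1}(u)}{m_jm_{j-1}} .$$

*The hypotheses.* On bounded sets of control values the sums are finite, so the data are $C^\infty$. Since $U\ge1+\sum_{j\ge1}2^{jp}\chi_{j+1}$, (A1) holds.

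In $\sum\tilde P_j/m_j$, the index $l$ occurs only for $j\le l/\tau$, so its total coefficient is at most $C2^{ls/\tau}$. Hence the $C^\alpha$ norms of $U$, $F_1-U$ and $F_2$ in the independent variables are bounded, respectively, by constant multiples of

$$\sum_{j\ge0}2^{j(p+sa)}\chi_j(u),\qquad\sum_{l\ge1}2^{ls(1/\tau+a)}\chi_l(u),\qquad\sum_{j\ge1}2^{js(2+\tau a)}\big(\chi_{j-1}(u)+\chi_{j-1}(v)\big).$$

By (2.4), $p+sa<q$ and $s(1/\tau+a)=s(2+\tau a)=q$. Now (4.2) gives (A2) and (A3).

*The minimum.* Let $u_*=2^j$ on $B_j\setminus B_{j+1}$ for $j\ge1$, and $u_*=0$ elsewhere. For $j\ge1$, $\chi_j(u_*)$ is almost everywhere the indicator of $B_j$. Thus all $P_j$ and $\tilde P_j$ vanish along $u_*$, and $J(u_*)=|G|+\Gamma$.

For an arbitrary control $u$, put

$$\theta_j=\frac1{m_j}\int_Gb_j\,(1-\chi_j(u))\,dx\in[0,1],\qquad\theta=\sup_j\theta_j .$$

Note that $\theta_0=0$. We have

$$\int_GU(x,u)\,dx\ge|G|+\Gamma-\Gamma\theta,\qquad\int_G\chi_{j-1}(u)\,dx\ge m_{j-1}(1-\theta_{j-1}).$$

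With (4.3), these give

$$J(u)\ge J(u_*)-\Gamma\theta+A\sum_{j\ge1}(1-\theta_{j-1})\theta_j .$$

Each term of the series is nonnegative and at least $\theta_j-\theta_{j-1}$. The series is therefore at least $\theta$, and

$$J(u)\ge J(u_*)+\theta .\tag{4.4}$$

So $u_*$ is optimal. If $u\in L^s(B)$, then $1-\theta_j\le C\int_{B_j}\langle u\rangle^s\to0$. Thus $\theta=1$, which proves (4.1).

*The Hamiltonian.* If $u$ is optimal, (4.4) gives $\theta=0$, so $P_j(z,u(z))=0$ almost everywhere. Hence $H=F_1+\sum_jc_jP_j$, with finite constants $c_j$. This sum is locally finite for $x\neq x_0$. ///

The higher derivatives of these integrands grow faster than $W$. The next construction, which contains Example 1.1, shows that controlling all derivatives does not raise the threshold.

**Theorem 4.2.** *Let $d\ge2$, $a=2/d$, $q>pQ_*(a)$ and $s=q/Q_*$. For every ball $B\subset G$ there is a second-order problem with $m=d$ and real analytic, uniformly smooth data satisfying (A1), which has an $s$-gap on $B$.*

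*Proof.* Put the origin at the center of $B$, and choose $R$ with $G\subset B(0,R)$. Let $\Theta$ be the spherical-coordinate map of $\mathbb R^{d-1}$ onto the unit sphere. Define

$$g(u)=R\langle u_1\rangle^{-s/d}\,\Theta(u_2,\dots,u_d),$$

$$F_1=\langle u\rangle^p,\qquad F_2=A\big(|x-g(u)|^2+|z-g(v)|^2\big)\big(\langle u\rangle^q+\langle v\rangle^q\big).$$

The function $g$ and all its derivatives are bounded, so the data are uniformly smooth. With $S=\int_G\langle u\rangle^q\in[|G|,\infty]$ and the convention $0\cdot\infty=0$,

$$J(u)=\int_G\langle u\rangle^p+A\,D(u),\qquad D(u):=\int_G|x-g(u(x))|^2\big(|G|\langle u(x)\rangle^q+S\big)dx .$$

Call $u$ *exact* if $g(u(x))=x$ almost everywhere. An exact control has $D(u)=0$ and $\langle u_1(x)\rangle=(R/|x|)^{d/s}$, so it is not in $L^s(B)$. Let $u_*(x)$ be a measurable choice of a solution of $g(u)=x$ of least norm. Then $|u_*(x)|\le C|x|^{-d/s}$, so $u_*\in L^p$. It minimizes $J$ among exact controls.

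We claim that every other control satisfies $D(u)\ge c_0$, with $c_0>0$ independent of $u$ and $A$. If $S=\infty$, then $D(u)=\infty$. Otherwise, define $\Lambda$ and $\rho$ by

$$\Lambda^{q-s}=C_0S,\qquad\rho=\tfrac12R\Lambda^{-s/d}.$$

For a sufficiently large fixed $C_0$, we have $B(0,\rho)\subset G$ and

$$|\{\langle u\rangle>\Lambda\}|\le S\Lambda^{-q}=\Lambda^{-s}/C_0\le\tfrac12|B(0,\rho)| .$$

On at least half of $B(0,\rho)$, therefore, $|g(u)|\ge R\langle u\rangle^{-s/d}\ge2|x|$. At these points $|x-g(u)|^2\ge\frac14R^2\langle u\rangle^{-as}$. The weighted arithmetic–geometric mean inequality gives

$$\langle u\rangle^q+S\ge\langle u\rangle^{as}S^{1-a/Q_*}.$$

Consequently,

$$D(u)\ge c\,\Lambda^{-s}S^{1-a/Q_*}=c_0\,S^{\,1-a/Q_*-1/(Q_*-1)}=c_0 ,$$

because the exponent vanishes by (2.4). This proves the claim. It remains to choose $A$ with $Ac_0\ge\int_G\langle u_*\rangle^p+1$. ///

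In this example, the Hamiltonian of an optimal control equals $\langle w\rangle^p$ when $g(w)=x$, and $+\infty$ otherwise.

## 5. A gap produced by the state.

The other bound in (1.4) is needed already for first-order problems. Here the state carries the information from one level of the control to the next.

**Theorem 5.1.** *Let $q>3p-2r$, and let $B\subset G$ be a ball. There is a first-order problem with $n=m=1$ and uniformly smooth data satisfying (A1), which has an $s$-gap on $B$ for some $s\in(p,q)$. Its kernel vanishes unless the first coordinate of $y$ is smaller than that of $x$. For every optimal control, the Hamiltonian is finite and $C^\infty$.*

*Proof.* Choose $s>p$ and $\kappa>s-r$ such that $s+2\kappa<q$. Place disjoint balls $B_j\subset B$, $j\ge0$, of radii $c(j+1)^{-2}$, along a line parallel to the first axis, each strictly to the left of its predecessor.

Let $b_j$ and $\tilde b_j$ be rescalings to $B_j$ of two fixed smooth cut-off functions with values in $[0,1]$. We require that both be supported in $B_j$, that $b_j=1$ on the concentric ball of half the radius, and that $\tilde b_j=1$ on the support of $b_j$.

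Put $m_0=\int b_0$, and $m_j=\varepsilon2^{-js}$ for $j\ge1$. Here $\varepsilon>0$ is so small that $2m_j\le|\{b_j=1\}|$ for all $j\ge1$. Define

$$\varphi_0(x)=-\sum_{j\ge1}2^{-j\kappa}\tilde b_{j-1}(x),\qquad f_1(x,y,u)=\sum_{j\ge1}\frac{2^{-j\kappa}}{m_j}\tilde b_{j-1}(x)b_j(y)\chi_j(u),$$

$$V(u)=1+\sum_{j\ge1}\big(2^{jp}-2^{(j-1)p}\big)\chi_j(u),\qquad F_1=V(u)+A\varphi^2\sum_{j\ge1}\frac{2^{2j\kappa}}{m_{j-1}}b_{j-1}(x)\chi_{j-1}(u).$$

Differentiating the cut-offs costs only powers of $j$. These are absorbed by the strict inequalities $\kappa>0$, $s-\kappa<r$ and $s+2\kappa<q$. Thus the data are uniformly smooth, and (A1) follows from (4.2).

For a control $u$, put $\mu_j=m_j^{-1}\int b_j\chi_j(u)$, so that $\mu_0=1$. On the support of $b_{j-1}$, the state equals $2^{-j\kappa}(\mu_j-1)$. Moreover, $V-1\ge(2^{jp}-1)\chi_j$ for every $j$. With $\gamma_j=(2^{jp}-1)m_j$, we obtain

$$J(u)\ge|G|+\Phi(\mu),\qquad\Phi(\mu):=\sum_{j\ge1}\big[\gamma_j\mu_j+A\mu_{j-1}(\mu_j-1)^2\big].\tag{5.1}$$

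Every sequence with $\mu_0=1$ and $0\le\mu_j\le2$ is realized by a control giving equality in (5.1). To see this, take $u=2^j$ on a subset of $\{b_j=1\}$ of measure $m_j\mu_j$, for $j\ge1$, and $u=0$ elsewhere.

Let $\Gamma=\sum_{j\ge1}\gamma_j=\Phi(1,1,\dots)<\infty$, and take $A=8(\Gamma+1)$. If $\Phi(\mu)\le\Gamma+1$, then $\mu_{j-1}\ge\frac12$ implies $|\mu_j-1|\le\frac12$. By induction, this sublevel set lies in $[\frac12,\frac32]^{\mathbb N}$. That space is compact in the product topology, and $\Phi$ is lower semicontinuous. Hence $J$ attains its minimum, which is at most $|G|+\Gamma$.

If $u\in L^s(B)$, then $\mu_j\le C\int_{B_j}\langle u\rangle^s\to0$. Thus $\Phi(\mu)>\Gamma+1$, and (4.1) follows.

Finally, (1.1) reads $\psi(x)=\partial_\varphi F_1(\omega(x))$. This function is bounded on each $B_j$, although it need not be integrable over $G$. For bounded control values only finitely many terms of $f_1$ occur. The integral in (2.3) therefore converges absolutely, and $H$ is smooth. ///

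## 6. Non-Pontryaginian problems.

A gap can be used to impose a constraint that the Hamiltonian does not detect. This completes the proof that (1.4) is exact.

**Theorem 6.1.** *Let $K\ge1$ and $q>q_K$. There is a problem of order $K$, with $n\le2$, $m=2$, kernels independent of the state, and $C^\infty$ data satisfying (A1)–(A3), which has the following properties.*

*(a) The minimum of $J$ is attained, and every bounded control has cost at least $\min J+\frac12$.*

*(b) For every optimal pair, (1.1) determines the co-state uniquely, and $H$ is finite and $C^\infty$ except possibly over one point of $G$.*

*(c) Every optimal pair violates both (1.2) and (1.3) at almost every point of $G$.*

*If $\alpha=2$ and $q>q_K$, there is also a problem with uniformly smooth data satisfying (A1), kernels independent of the state, and $m\le d+1$, for which (a) holds and every optimal pair violates (1.3) almost everywhere. Its Hamiltonian may take the value $+\infty$.*

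*Proof.* Start with the problem of Theorem 5.1 if $q>3p-2r$, and with that of Theorem 4.1 otherwise. Denote its cost and Hamiltonian by $J_0$ and $H_0$, and let $s$ be its gap exponent. Add a scalar control $\xi$ and a scalar state

$$\zeta(x)=\int_G\sigma(\xi(y))\,dy,\qquad\sigma(\xi)=\frac{\xi^2}{1+\xi^2}.$$

Add to $F_1$ the terms

$$\zeta^2\langle u\rangle^s+\varepsilon\langle\xi-1\rangle^p,\qquad\varepsilon=2^{-1-p/2}|G|^{-1}.\tag{6.1}$$

The hypotheses are preserved.

If $\xi=0$ almost everywhere, the cost is $J_0(u)+\frac12$. Otherwise $\zeta$ is a positive constant. The cost is then finite only if $u\in L^s(G)$, and in that case it is at least $\min J_0+1$. So the optimal controls are exactly the pairs $(u,0)$ with $u$ optimal for $J_0$. Now (a) follows from (4.1).

Since the kernels do not depend on the state, (1.1) is an explicit formula for the co-state. Its new component is $2\zeta\langle u\rangle^s=0$. Thus $H$ is the sum of $H_0$ and (6.1), which proves (b). Along an optimal pair,

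$$\frac{\partial H}{\partial\xi}=-\frac p{4|G|}\neq0\quad\text{almost everywhere},$$

which proves (c).

For the last assertion, use Theorem 4.2 in place of Theorem 4.1. This is needed only when $d\ge2$, because $Q_*(2)=2+\sqrt2>3$. The Hamiltonian is finite along an optimal pair, and it decreases when $\xi=0$ is replaced by $\xi=1$. ///

**Remark 6.1.** An abnormal multiplier does not restore the principle. If the cost is given the multiplier zero, then (1.1) forces $\psi=0$ as well.

## 7. Second-order and higher-order Volterra equations.

Let $d=1$ and $G=(0,T)$, and let the integrals in (2.1) extend over $(0,x)^k$. We retain the cost (2.2) and the hypotheses (A1)–(A3). The Hamiltonian is (2.3), formed with the kernels $f_k\mathbf 1_{\{\max_i y_i<x\}}$. We give the points at which the proofs change.

**Theorem 7.1.** *(a) If (A1)–(A3) hold and $q\le q_K$, then the infima of the Volterra problem over bounded controls and over $L^p$ coincide. Every local minimizer has bounded control, and satisfies (1.1) and (1.3) with a bounded co-state.*

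*(b) If $q>q_K$ and $0<T'<T$, there is a Volterra problem of order $K$, with $C^\infty$ data satisfying (A1)–(A3), which has properties (a) and (b) of Theorem 6.1. Every optimal pair violates (1.2) and (1.3) almost everywhere on $(0,T')$.*

*Proof.* (a) The kernel $L(x,y)$ vanishes for $y>x$. Hence

$$\|L^j\|\le\frac1{j!}\Big(C\int_0^T\langle u\rangle^r\Big)^j ,$$

and every admissible pair is regular.

In Section 3, continuity of the kernels in the independent variables was used only for the Hölder estimate of $\varphi$, when $K\ge2$ and $\alpha>0$. For $t<t'$ we now have

$$|\varphi(t')-\varphi(t)|\le C|t'-t|^{\alpha/2}+C\int_t^{t'}\langle u\rangle^r\le C|t'-t|^{\alpha'/2},\qquad\alpha':=\min\{\alpha,\ 2-2r/p\}.$$

If $\alpha'<\alpha$, then $Q_*(\alpha')>1+\alpha'=3-2r/p$. So replacing $\alpha$ by $\alpha'$ does not change $q_K$, and the proofs of Theorems 3.1 and 3.2 apply.

(b) Take $B=(T',T)$. The problem of Theorem 4.1 has no state, and that of Theorem 5.1 is already of Volterra type. In the proof of Theorem 6.1, use

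$$\zeta(t)=\int_0^t\gamma(y)\,\sigma(\xi(y))\,dy ,$$

where $\gamma\ge0$ is smooth and positive exactly on $(0,T')$.

If $\xi$ does not vanish almost everywhere on $(0,T')$, then $\zeta$ is a positive constant on $B$, and the cost is at least $\min J_0+1$. Otherwise $\zeta\equiv0$, and the least cost is at most $\min J_0+\frac12$. The optimal controls are therefore those with $u$ optimal for $J_0$, $\xi=0$ on $(0,T')$, and $\xi=1$ on $B$. The new co-state component again vanishes, and $\partial H/\partial\xi=-p/(4T)$ almost everywhere on $(0,T')$. ///

## References.

[B] S. A. Belbas, Optimal control of second-order integral equations, arXiv:1904.06561.

[Ba] A. Balci, Nonlocal and mixed models with Lavrentiev gap, arXiv:2312.05604.

[BCDM] M. Borowski, I. Chlebicka, F. De Filippis, B. Miasojedow, Absence and presence of Lavrentiev's phenomenon for double phase functionals upon every choice of exponents, arXiv:2303.05877.

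[BeM] P. Bettiol, C. Mariconda, Uniform boundedness for the optimal controls of a discontinuous, non-convex Bolza problem, ESAIM: COCV 29 (2023), article 12.

[BM] J. M. Ball, V. J. Mizel, One-dimensional variational problems whose minimizers do not satisfy the Euler–Lagrange equation, Arch. Rational Mech. Anal. 90 (1985), 325–388.

[CV] F. H. Clarke, R. B. Vinter, Regularity properties of solutions to the basic problem in the calculus of variations, Trans. Amer. Math. Soc. 289 (1985), 73–98.

[ELM] L. Esposito, F. Leonetti, G. Mingione, Sharp regularity for functionals with $(p,q)$ growth, J. Differential Equations 204 (2004), 5–55.

[FRW] M. D. Foss, P. Radu, C. Wright, Existence and regularity of minimizers for nonlocal energy functionals, arXiv:1902.01495.

[G] G. Glaeser, Racine carrée d'une fonction différentiable, Ann. Inst. Fourier 13 (1963), 203–210.

[LY] P. Lin, J. Yong, Controlled singular Volterra integral equations and Pontryagin maximum principle, arXiv:1712.05911.

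[M] B. Manià, Sopra un esempio di Lavrentieff, Boll. Un. Mat. Ital. 13 (1934), 147–153.

[N] Sharp nonoccurrence of Lavrentiev phenomenon in nonlocal double phase problems, arXiv:2612.25529.

[R] T. Roubíček, Optimal control of nonlinear Fredholm integral equations, J. Optim. Theory Appl. 97 (1998), 707–729.
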